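# Exponentially Accurate Adiabatic Elimination for Lattice Lindbladians with Strong On-Site Dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that adiabatic elimination remains accurate for many-body Lindblad dynamics even when the total perturbation far exceeds the dissipative gap. The models consist of $N$ finite-dimensional sites in $\mathbb Z^D$, a fixed on-site Lindbladian whose center manifold may support oscillations, and a finite-range Lindbladian perturbation of small local strength $\varepsilon$. First, truncating the elimination series at an order proportional to $1/\varepsilon$ gives a quasi-local generator on the unperturbed center algebra. After a transient of length $O(1/\varepsilon)$, it reproduces the evolution with diamond-norm error $O(Nte^{-c/\varepsilon})$, as long as this quantity is small. Two-dimensional examples show that an exponentially small defect in the underlying invariance equation cannot be avoided. Second, we assume that the leading reduced generator contains depolarizing noise on each site and on the support of each of its terms. The reduced evolution is then completely positive after a waiting time independent of $N$. It also admits completely positive reduction and injection maps, and local error bounds that hold in every volume.

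## 1. Introduction

Strong dissipation confines an open quantum system near the center manifold of its Lindblad generator, the space spanned by eigenoperators with purely imaginary eigenvalues. Weaker interactions then drive a slow evolution on this manifold. This mechanism underlies reservoir engineering and the emergence of classical stochastic dynamics in dephased spin systems. In both settings one wants a reduced model that is accurate and describes valid quantum states, for a system with many constituents.

Grigoletto, Sarlette, Ticozzi and Viola [1] compare two ways of building such a model. Algebraic *model reduction* (MR) projects the generator onto the unperturbed center manifold. The result is completely positive and trace-preserving (CPTP) by construction, but it is a first-order approximation. *Adiabatic elimination* (AE) [2,3] can be carried to any order, but its generator need not be a Lindbladian in any gauge [4,5]. Ref. [1] asks how to reach higher orders on the same reduced space while keeping the CPTP property.

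Many-body systems pose an additional difficulty. A perturbation of local strength $\varepsilon$ on $N$ sites has norm of order $\varepsilon N$. The bounds in [1] grow with this norm, and the all-time bounds in [4] require it to be small compared with the gap. For $N\gg1/\varepsilon$ the slow and fast parts of the spectrum can overlap, so the slow manifold that AE tries to compute need not exist. The CPTP reduction of Li, Lin and Ragone [6] has constants that depend on the dimension of the slow space, which here grows exponentially with $N$.

The closest rigorous result known to us is due to Kashyap et al. [7]. For damped ancillas that simulate a prescribed Lindbladian, they bound local errors uniformly in $N$. Their elimination is of second order, and it needs a time-scale separation that is polynomial in the evolution time and the inverse error. Local expansions of reduced generators have been developed as computational tools [8,9]. For Hamiltonian systems, volume-independent perturbative bounds [10,11] and exponentially long prethermal regimes [12] are known.

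We consider a fixed on-site Lindbladian with a small finite-range perturbation, and obtain two main results.

(i) AE can be truncated at an order proportional to $1/\varepsilon$, independently of $N$. After an initial transient, the error on the full state is $O(Nte^{-c/\varepsilon})$ while this is small (Theorem 1). A time-scale separation that is *logarithmic* in volume, time and inverse error therefore suffices. In two dimensions, we also show that the defect in the AE invariance equation cannot in general be made smaller than $e^{-C/\varepsilon}$ with a bounded injection map (Theorem 2).

(ii) Under a local noise condition on the leading reduced generator, the same high-order model is *exactly* CPTP after a waiting time independent of $N$ (Theorem 3). Reduction and injection can then be performed by CPTP maps, and the local error is independent of the volume. For this class of models, this answers the question of [1] at exponential accuracy, provided that complete positivity is required only for time steps longer than the waiting time. We do not claim that the reduced generator is a Lindbladian.

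For (i), we perform AE exactly on small clusters and assemble the results. This combines the idea of optimal truncation [12] with multivariable cluster expansions, as used for unitary dynamics in [13]. For (ii), we write the leading dynamics as a random circuit, as in Harris's construction [14], and expand all corrections on the *wires* of that circuit. Each wire carries a fixed amount of noise, however short it is, and this noise absorbs the corrections. The final step is an operator version of Dobrushin's polymer induction [15], related in spirit to [16].

Section 2 defines the models and the truncated series. Section 3 states the accuracy bounds and the obstruction to exact elimination. Section 4 treats complete positivity and gives examples. The appendices contain the proofs.

## 2. Lattice Lindbladians and center manifolds

### 2.1 Lattice Lindbladians

Let $\Lambda\subset\mathbb Z^D$ be finite, with $N=|\Lambda|$ and a copy of $\mathbb C^d$ at each site. For $X\subseteq\Lambda$, define
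$$
\mathcal L_X=\sum_{x\in X}\mathcal G_x+\varepsilon\sum_{e\in\mathbb E,\ e\subseteq X}\mathcal V_e . \tag{1}
$$
We omit the subscript when $X=\Lambda$. Each $\mathcal G_x$ is a copy of a fixed Lindbladian $\mathcal G$ with at least one decaying mode. Its spectral gap $\Delta$ is the smallest nonzero value of $|\mathrm{Re}\,\lambda|$ over its eigenvalues $\lambda$.

The family $\mathbb E$ consists of nonempty subsets of $\Lambda$ of diameter at most $r$, and hence of size at most some $q=q(D,r)$. Each $\mathcal V_e$ is a Lindbladian acting on $e$, possibly depending on $\varepsilon$, with $\|\mathcal V_e\|\le v$.

For super-operators, $\|\cdot\|$ is the diamond norm and $\mathcal I$ is the identity. We write $\mathcal D_L(\rho)=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$. A set of sites is *connected* if any two of its sites can be joined within it by steps of length at most $r$. Unless stated otherwise, **constants depend only on $\mathcal G,D,r,v$**.

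### 2.2 Center manifold

We use the following structure from [1, Proposition 1 and Theorem 1]; see [17, Theorem 1.2] for the factorization without full support. The spectral projector of $\mathcal G_x$ onto its center manifold factors as $\mathcal J_x\mathcal R_x$ through an algebra
$$
\check{\mathscr C}_x=\bigoplus_k\mathfrak B(\mathcal H_{F,k}),
$$
acting on a space of dimension at most $d$. Both factors are CPTP and $\mathcal R_x\mathcal J_x=\mathcal I$. The reduced generator $\check{\mathcal G}_x=\mathcal R_x\mathcal G_x\mathcal J_x$ is Hamiltonian, and we allow it to be nonzero.

On any set $X$, we write $\check{\mathscr C}_X$, $\mathcal R_0$ and $\mathcal J_0$ for the tensor products of these objects, and $\check{\mathcal L}_0=\sum_x\check{\mathcal G}_x$. A Lindbladian on $\check{\mathscr C}_X$ is a generator of a CPTP semigroup on that algebra. The algebraic reduction of [1] is the Lindbladian $\mathcal R_0\mathcal L\mathcal J_0$.

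### 2.3 The adiabatic elimination series

Let $\mathcal L_X(z)$ be obtained from (1) by replacing $\varepsilon\mathcal V_e$ with $z_e\mathcal V_e$, where the $z_e$ are independent complex variables. We say that $z$ *splits* $X=X_1\sqcup X_2$ if $z_e=0$ for every $e$ meeting both parts. Standard perturbation theory applies when the *sum* of the couplings is small.

**Lemma 1 (Elimination at weak total coupling).** *There are constants $r_1,C>0$ with the following property. For every nonempty $X$, there are maps*
$$
\hat{\mathcal J}_X:\check{\mathscr C}_X\to\mathfrak B(\mathcal H_X),\qquad
\hat{\mathcal S}_X:\mathfrak B(\mathcal H_X)\to\check{\mathscr C}_X,\qquad
\hat{\mathcal L}_X:\check{\mathscr C}_X\to\check{\mathscr C}_X,
$$
*holomorphic near $\{\sum_e|z_e|\le r_1\}$ and equal to $\mathcal J_0,\mathcal R_0,\check{\mathcal L}_0$ at $z=0$. On this set, $\hat{\mathcal R}_X=(\hat{\mathcal S}_X\hat{\mathcal J}_X)^{-1}\hat{\mathcal S}_X$ exists and:*

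1. *$\mathcal L_X(z)\hat{\mathcal J}_X=\hat{\mathcal J}_X\hat{\mathcal L}_X$, $\ \hat{\mathcal R}_X\mathcal L_X(z)=\hat{\mathcal L}_X\hat{\mathcal R}_X$, and $\mathcal R_0\hat{\mathcal J}_X=\hat{\mathcal S}_X\mathcal J_0=\mathcal I$.*
2. *The norms of $\hat{\mathcal J}_X$, $\hat{\mathcal S}_X$ and $\hat{\mathcal L}_X-\check{\mathcal L}_0$ are at most $C^{|X|}$, and*
$$
\|e^{t\mathcal L_X(z)}(\mathcal I-\hat{\mathcal J}_X\hat{\mathcal R}_X)\|\le C^{|X|}e^{-\Delta t/4},\qquad t\ge0 .
$$
3. *$\hat{\mathcal J}_X$ and $\hat{\mathcal S}_X$ preserve the trace, and $\hat{\mathcal L}_X$ annihilates it. For real $z$, all three preserve Hermiticity.*
4. *If $z$ splits $X$, then $\hat{\mathcal J}_X$ and $\hat{\mathcal S}_X$ are the tensor products of the maps for the two parts, and $\hat{\mathcal L}_X=\hat{\mathcal L}_{X_1}+\hat{\mathcal L}_{X_2}$.*

The proof is in Appendix B.

A nonzero multi-index $\nu\in\mathbb N^{\mathbb E}$ has order $|\nu|=\sum_e\nu_e$ and support $\operatorname{supp}\nu=\bigcup_{\nu_e>0}e$. It is a *cluster* if the sets $e$ with $\nu_e>0$ cannot be divided into two nonempty groups with disjoint unions. For a cluster $\nu$, let $\hat{\mathcal L}^\nu,\hat{\mathcal J}^\nu,\hat{\mathcal S}^\nu$ be the coefficients of $z^\nu$ in the maps of Lemma 1 for $X=\operatorname{supp}\nu$.

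Fix an order $m\ge1$, and define
$$
\tilde{\mathcal L}_X=\check{\mathcal L}_0+\sum_{Y\subseteq X}\mathcal K_Y,\qquad
\mathcal K_Y=\sum_{\substack{\text{clusters }\nu:\ |\nu|\le m\\ \operatorname{supp}\nu=Y}}\varepsilon^{|\nu|}\hat{\mathcal L}^\nu . \tag{2}
$$
By Lemma 1(4), only clusters occur in the Taylor series of $\hat{\mathcal L}_X$. Thus (2) is the usual AE generator in the gauge $\mathcal R_0\hat{\mathcal J}=\mathcal I$, truncated at order $m$. For $m=1$ it is the algebraic reduction of [1].

We truncate the injection map one cluster at a time:
$$
\tilde{\mathcal J}_X=\sum_{\{\nu_1,\dots,\nu_n\}}\ \bigotimes_{i=1}^n\varepsilon^{|\nu_i|}\hat{\mathcal J}^{\nu_i}\ \otimes\bigotimes_{x\in X\setminus\bigcup_i\operatorname{supp}\nu_i}\mathcal J_x . \tag{3}
$$
The sum runs over sets of clusters, each of order at most $m$, with disjoint supports in $X$. It includes the empty set. Define $\tilde{\mathcal S}_X$ in the same way from $\hat{\mathcal S}^\nu$ and $\mathcal R_x$. Finally, set
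$$
\mathcal W_X=\tilde{\mathcal S}_X\tilde{\mathcal J}_X,\qquad \tilde{\mathcal R}_X=\mathcal W_X^{-1}\tilde{\mathcal S}_X . \tag{4}
$$

## 3. Exponentially accurate model reduction

### 3.1 Reduction on the unperturbed center manifold

**Theorem 1 (Exponentially accurate reduction).** *There are constants $c_*,c,C>0$ such that the following holds for every model (1), every integer $m\ge1$ and every $0<\varepsilon\le c_*/m$. Put $\eta=Ce^{-cm}$.*

1. *The map $\mathcal W$ is invertible, and $\tilde{\mathcal R}\tilde{\mathcal J}=\mathcal R_0\tilde{\mathcal J}=\tilde{\mathcal S}\mathcal J_0=\mathcal I$. The terms $\mathcal K_Y$ have connected supports and satisfy $\sum_{Y\ni x}2^{|Y|}\|\mathcal K_Y\|\le C\varepsilon$ for every $x$.*
2. *For all $t\ge m$,*
$$
\big\|e^{t\mathcal L}-\tilde{\mathcal J}e^{t\tilde{\mathcal L}}\tilde{\mathcal R}\big\|\le e^{Nt\eta}-1 . \tag{5}
$$
3. *For every initial state $\rho$, the reduced state $\check\rho(t)=\mathcal R_0e^{t\mathcal L}(\rho)$ satisfies*
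$$
\big\|\check\rho(m+t)-e^{t\tilde{\mathcal L}}\check\rho(m)\big\|_1\le e^{2Nt\eta}-1,\qquad t\ge m . \tag{6}
$$

The proof is in Appendix B. For small $\varepsilon$, the choice $m=\lfloor c_*/\varepsilon\rfloor$ makes $\eta$ exponentially small in $1/\varepsilon$. Both the volume and the time may then be exponentially large. Equation (6) concerns the same density operator $\mathcal R_0\rho(t)$ as algebraic MR: after the transient, it follows a closed quasi-local equation to exponential accuracy.

For local quantities, the restriction on $N$ can be removed. Given $B\subseteq\Lambda$, let $B_t$ be the set of sites of $\Lambda$ within distance $5rt$ of $B$. For $t\ge1$ we have $|B_t|=O(|B|t^D)$.

**Corollary 1 (Local observables in any volume).** *In the setting of Theorem 1, let $t\ge m$ and $X=B_t$, and suppose $|X|t\eta\le1$. For every state $\rho$ with marginal $\rho_X$ on $X$,*
$$
\big\|\operatorname{tr}_{\Lambda\setminus B}e^{t\mathcal L}(\rho)-\operatorname{tr}_{X\setminus B}\tilde{\mathcal J}_Xe^{t\tilde{\mathcal L}_X}\tilde{\mathcal R}_X(\rho_X)\big\|_1\le6|X|t\eta .
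$$

**Remark 1 (Cost of the reduction).** An error $\delta$ in (5) requires only $m=O(\log(Nt/\delta))$, together with $\varepsilon\le c_*/m$. Each coefficient in (2) is obtained from the AE recursion on at most $qm$ sites. Constructing $\tilde{\mathcal L}$ therefore takes $Ne^{O(m)}$ arithmetic operations, which is polynomial in $N$, $t$ and $1/\delta$.

### 3.2 Case study: A system without an exact slow manifold

AE seeks a solution of the invariance equation $\mathcal L\mathcal J=\mathcal J\mathcal K$. Lemma 1 supplies one when $\varepsilon N$ is small. The next result shows that a solution can cease to exist as soon as $\varepsilon N$ is of order one.

**Theorem 2 (An unavoidable exponential defect).** *There is a sequence of nearest-neighbor models (1) in $\mathbb Z^2$, with fixed $\mathcal G$ and $v$, with $\varepsilon\to0$, and with $N\le2/\varepsilon$, that has the following property. For a constant $C$, every linear injection map $\mathcal J$ with $\mathcal R_0\mathcal J=\mathcal I$ and every linear map $\mathcal K$ on $\check{\mathscr C}_\Lambda$ satisfy*
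$$
\|\mathcal L\mathcal J-\mathcal J\mathcal K\|\ge\frac{e^{-C/\varepsilon}}{\|\mathcal J\|}. \tag{7}
$$
*Conversely, for every model (1) with $N\le2/\varepsilon$ and small $\varepsilon$, the choice $m=\lfloor c_*/\varepsilon\rfloor$ gives $\|\tilde{\mathcal J}\|\le C$ and $\|\mathcal L\tilde{\mathcal J}-\tilde{\mathcal J}\tilde{\mathcal L}\|\le e^{-c/\varepsilon}$, for suitable constants $c,C>0$.*

The construction and proof are in Appendix C. A collective slow mode of about $1/\varepsilon$ sites decays at exactly the rate of a single fast mode, and the two are coupled. No locality or positivity is assumed of $\mathcal J$ or $\mathcal K$.

Any injection map with $\mathcal R_0\mathcal J$ invertible can be normalized to $\mathcal R_0\mathcal J=\mathcal I$. Hence these systems have no invariant subspace that is a graph over the center manifold, and a change of gauge cannot provide one.

## 4. Complete positivity at high order

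### 4.1 A local noise condition

Let $\Pi_Y$ be the channel on $\check{\mathscr C}_Y$ that replaces every state by the maximally mixed state.

**Definition 1 (Noise condition).** Let $p\ge1$ be an integer and $0<\gamma\le1$. Collect the AE terms of order at most $p$ according to their support:
$$
\varepsilon^p\mathcal N_Y=\sum_{\substack{\text{clusters }\nu:\ |\nu|\le p\\ \operatorname{supp}\nu=Y}}\varepsilon^{|\nu|}\hat{\mathcal L}^\nu .
$$
The model is *$(p,\gamma)$-noisy* if $\|\mathcal N_Y\|\le1/\gamma$ for every $Y$, and if $\mathcal N_Y-\gamma(\Pi_Y-\mathcal I)$ is a Lindbladian whenever $|Y|=1$ or $\mathcal N_Y\ne0$.

For $p=1$, the nonzero terms are $\mathcal N_e=\mathcal R_0\mathcal V_e\mathcal J_0$, so the condition can be checked on the algebraic reduction alone. The noise may be arbitrarily weak compared with the reduced interactions, and no mixing assumption is made.

Corrections of higher order can act on sets larger than any noisy term. They therefore cannot be absorbed term by term at the level of the generator.

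### 4.2 CPTP dynamics after a waiting time

**Theorem 3 (Volume-independent CPTP reduction).** *For each $p$ and $\gamma$ there are constants $\alpha\in(0,1]$, $c'\in(0,c_*]$ and $C'$, depending also on $p$ and $\gamma$, with the following property. Suppose that the model (1) is $(p,\gamma)$-noisy and that $p\le m\le c'/\varepsilon$. Put*
$$
t_0=\alpha\varepsilon^{-p},\qquad t_1=t_0+2m,\qquad
\bar{\mathcal R}=\mathcal R_0e^{m\mathcal L},\qquad
\bar{\mathcal J}=e^{m\mathcal L}\mathcal J_0\mathcal We^{t_0\tilde{\mathcal L}} .
$$
*Then, for every finite $\Lambda$:*

1. *The reduced evolution $e^{t\tilde{\mathcal L}}$ is CPTP for all $t\ge t_0$.*
2. *The maps $\bar{\mathcal R}$ and $\bar{\mathcal J}$ are CPTP.*
3. *Write $\|\Xi\|_B=\sup_\rho\|\operatorname{tr}_{\Lambda\setminus B}\Xi(\rho)\|_1$, with the supremum over states. For all $B\subseteq\Lambda$ and $t\ge t_0$, with $\eta$ as in Theorem 1,*
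$$
\big\|e^{(t+t_1)\mathcal L}-\bar{\mathcal J}e^{t\tilde{\mathcal L}}\bar{\mathcal R}\big\|_B\le C'|B_t|\,t\eta, \tag{8}
$$
$$
\big\|e^{t\mathcal L}\bar{\mathcal J}-\bar{\mathcal J}e^{t\tilde{\mathcal L}}\big\|_B\le C'|B_t|\,t\eta . \tag{9}
$$

The proof is in Appendix B. The shift $t_1$ accounts for the evolution already contained in $\bar{\mathcal R}$ and $\bar{\mathcal J}$. Taking $m=\lfloor c'/\varepsilon\rfloor$ again makes $\eta$ exponentially small.

**Remark 2 (On the waiting time).** In a fixed finite system, convergence to a faithful steady state also leads to eventual complete positivity; compare [18, Theorem 18]. That argument waits for global relaxation. The time $t_0$ above is at most one slow time unit $\varepsilon^{-p}$, whatever the volume or the mixing time.

Complete positivity also prevents errors from accumulating when the original system forgets its initial state locally.

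**Corollary 2 (All times under local mixing).** *In the setting of Theorem 3, suppose that for some $t_*\ge t_0$ we have $\|\operatorname{tr}_{\Lambda\setminus B}e^{t_*\mathcal L}(\rho-\rho')\|_1\le\zeta$ for all states $\rho,\rho'$. Then the left side of (8) is at most $\zeta+2C'|B_{2t_*}|t_*\eta$ for every $t\ge t_0$.*

### 4.3 Illustrative applications

*Example 1: Generic dissipative perturbations.* Suppose that $\mathbb E$ contains all single sites. Each $\mathcal R_0\mathcal V_e\mathcal J_0$ is a Lindbladian by [1, Corollary 1]. Adding $\gamma(\mathcal J_0\Pi_e\mathcal R_0-\mathcal I)$ to each $\mathcal V_e$ therefore makes the model $(1,\gamma)$-noisy, for arbitrarily small $\gamma$. By inequality (12) below, the condition persists under small changes of the terms, with a smaller $\gamma$. Thus the condition holds on an open dense set of translation-invariant perturbations with a given pattern of supports. On-site oscillations of any fixed frequency are allowed.

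*Example 2: A dephased Ising model.* Take $\mathcal G=\mathcal D_{\sigma_z}$, with a Hamiltonian perturbation consisting of a transverse field $h\ne0$ and finite-range $\sigma_z\sigma_z$ couplings. The reduced algebra describes classical bits. The Ising terms satisfy $\mathcal R_0\mathcal V_e=0$ and $\mathcal V_e\mathcal J_0=0$. Through second order, the only terms are therefore $\mathcal N_{\{x\}}=2h^2(\Pi_x-\mathcal I)$. Theorem 3 applies with $p=2$, so $e^{t_0\tilde{\mathcal L}}$ is a stochastic matrix in every volume, including all its corrections through order $m$.

*Example 3: Engineered reservoirs.* Following [7], assign to each jump operator $L_{e,k}$ its own ancilla qubit, located at a site of $e$ and damped by $4\mathcal D_{b_{e,k}}$. Take
$$
\mathcal V_e=-i\Big[\varepsilon H_e+\sum_k\big(L_{e,k}b_{e,k}^\dagger+L_{e,k}^\dagger b_{e,k}\big),\ \cdot\ \Big].
$$
Cross terms between different ancillas vanish at second order, giving $\mathcal N_e=-i[H_e,\cdot]+\sum_k\mathcal D_{L_{e,k}}$ for $p=2$. Theorem 1 describes the corrections to this target with exponential accuracy. Theorem 3 applies when the target terms satisfy Definition 1.

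## 5. Conclusions and outlook

For strong on-site dissipation and finite-range perturbations, AE gives an exponentially accurate description even where no exact slow manifold exists. Under the noise condition, this accuracy is compatible with complete positivity after a volume-independent waiting time, on the same algebra as first-order algebraic MR.

Three limitations remain. The unperturbed generator must be on-site, which excludes the interacting unperturbed generators in the examples of [1]. The noise condition does not cover purely Hamiltonian leading interactions accompanied only by on-site noise. Finally, Theorem 2 establishes optimality for the invariance equation, and does not rule out other kinds of reduced model that remain accurate for longer.

## Appendix A. Mathematical complements

### A.1 Polymer forms

Consider a finite set of tensor factors. Given single-factor maps $\phi_x$ and maps $u_Y$ on nonempty subsets, their *polymer form* is
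$$
\Phi_X=\sum_\Gamma\ \bigotimes_{Y\in\Gamma}u_Y\otimes\bigotimes_{x\in X\setminus\bigcup\Gamma}\phi_x , \tag{10}
$$
where $\Gamma$ runs over families of disjoint nonempty subsets of $X$. For $A\ge1$, put
$$
[u]_A=\max_x\sum_{Y\ni x}A^{|Y|}\|u_Y\| .
$$
Separating the terms according to the set containing $x$ gives
$$
\Phi_X=\phi_x\otimes\Phi_{X\setminus x}+\sum_{x\in Y\subseteq X}u_Y\otimes\Phi_{X\setminus Y}. \tag{11}
$$

Write $\Phi\succeq\Psi$ if $\Phi-\Psi$ is completely positive (CP). A map on a block-diagonal algebra extends to the full matrix algebra by first deleting the off-diagonal blocks. This extension preserves norms, compositions, tensor products and complete positivity. For a Hermiticity-preserving map $u$ on $\check{\mathscr C}_Y$, we have
$$
d^{2|Y|}\|u\|\,\Pi_Y\succeq\pm u . \tag{12}
$$
Indeed, in Hilbert-space dimension $n$, the Choi matrix of $u$ has operator norm at most $n\|u\|$, whereas that of $\Pi_Y$ is $\mathbb 1/n$.

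Call a polymer form on $\Lambda$ a *local channel* if every $\Phi_X$ is CPTP, every $u_Y$ annihilates the trace, $u_Y=0$ for disconnected $Y$, and $[u]_2\le1$.

**Lemma 2 (Properties of polymer forms).**

1. *Comparison. Suppose $\|\Phi_X\|\le1$ for all $X$. If another polymer form satisfies $\|\phi'_x-\phi_x\|+[u'-u]_1\le\eta$ for all $x$, then $\|\Phi'_X-\Phi_X\|\le e^{|X|\eta}-1$.*
2. *Inversion. If $\phi_x=\mathcal I$ and $[u]_2\le1$, then $\Phi_X$ is invertible and $\|\Phi_X^{-1}\|\le2^{|X|}$.*
3. *Positivity. Suppose that the factors are copies of $\check{\mathscr C}_x$, that $\phi_x\succeq\sigma\Pi_x$ with $0<\sigma\le1$, and that every $u_Y$ preserves Hermiticity. If $[u]_{2d^2/\sigma}\le1$, then every $\Phi_X$ is CP.*
4. *Light cone. Let $\Xi_X$ be a composition of $n$ local channels, and let $O$ be supported in $B$ with operator norm at most one. If $X$ contains all sites of $\Lambda$ within distance $nmr$ of $B$, then*
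$$
\|\Xi_\Lambda^\dagger(O)-\Xi_X^\dagger(O)\|_\infty\le2n\big(e^{|X|2^{-m}}-1\big).
$$

*Proof.* (1) Absorb $\phi'_x-\phi_x$ into $u'_{\{x\}}$, and put $w_Y=u'_Y-u_Y$. Expanding (10) and summing over the factors $u_Y$ gives
$$
\Phi'_X=\sum_\Gamma\bigotimes_{Y\in\Gamma}w_Y\otimes\Phi_{X\setminus\bigcup\Gamma}.
$$
The terms with $\Gamma\ne\emptyset$ have total norm at most $\prod_{Y\subseteq X}(1+\|w_Y\|)-1\le e^{|X|\eta}-1$.

(2) Extend all maps by the identity. We prove by induction on $|X|$ that $\Phi_X$ is invertible and $\|\Phi_{X\setminus x}\Phi_X^{-1}\|\le2$. By (11),
$$
\Phi_X\Phi_{X\setminus x}^{-1}=\mathcal I+\sum_{x\in Y\subseteq X}u_Y\,\Phi_{X\setminus Y}\Phi_{X\setminus x}^{-1}.
$$
The last ratio is a product of $|Y|-1$ ratios covered by the induction hypothesis. The sum therefore has norm at most $[u]_2/2\le1/2$, which closes the induction. Multiplying $|X|$ ratios gives the stated bound.

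(3) We prove by induction that $\Phi_X\succeq\frac12\phi_x\otimes\Phi_{X\setminus x}\succeq0$. Put $\beta=d^2/\sigma$ and $\phi_Y=\bigotimes_{y\in Y}\phi_y$. By (12) and the induction hypothesis,
$$
u_Y\otimes\Phi_{X\setminus Y}\succeq-\beta^{|Y|}\|u_Y\|\,\phi_Y\otimes\Phi_{X\setminus Y}
\succeq-\tfrac12(2\beta)^{|Y|}\|u_Y\|\,\phi_x\otimes\Phi_{X\setminus x}.
$$
Substitution in (11) closes the induction.

(4) Consider one local channel. Let $B'$ be the $mr$-neighborhood of $B$ in $\Lambda$, and let $X\supseteq B'$. Call $Y$ *crossing* if it meets both $B'$ and $X\setminus B'$. Summing over the other sets first gives
$$
\Phi_X=\sum_{\Gamma\text{ crossing}}\ \bigotimes_{Y\in\Gamma}u_Y\otimes\Phi_{B'\setminus\bigcup\Gamma}\otimes\Phi_{(X\setminus B')\setminus\bigcup\Gamma}.
$$
Apply the adjoint to $O$. Since $u_Y^\dagger(\mathbb 1)=0$, a term survives only if every $Y\in\Gamma$ meets $B$. Such a connected crossing set has $|Y|>m$. Hence
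$$
\|\Phi_X^\dagger(O)-\Phi_{B'}^\dagger(O)\|_\infty\le e^{|B|2^{-m}}-1 .
$$
Iterate this $n$ times, using that the adjoint channels are contractions. Both $\Xi_X^\dagger(O)$ and $\Xi_\Lambda^\dagger(O)$ are then within $n(e^{|X|2^{-m}}-1)$ of the same operator. ∎

### A.2 Polymer form of a propagator

**Lemma 3.** *Consider a piecewise constant generator $\sum_xg_x(s)+\sum_YK_Y(s)$ on $[0,t]$, where each $g_x(s)$ is a Lindbladian. Put $k_Y=\int_0^t\|K_Y(s)\|\,ds$, and suppose that*
$$
\max_x\sum_{Y\ni x}(2A)^{|Y|}k_Y\le\tfrac12 .
$$
*Then the propagators obtained by keeping the terms inside $X$ have a polymer form with $[u]_A\le1$, in which $\phi_x$ is the propagator of $g_x$. If all $K_Y$ preserve Hermiticity and annihilate the trace, so do all $u_Y$.*

*Proof.* Expand in a Dyson series in the $K_Y$, and group the terms by the family $\mathfrak F$ of sets that occur. Terms on disjoint sets commute, so each group factors over the overlap-connected components of $\mathfrak F$. A connected family contributes a map of norm at most $\prod_{Y\in\mathfrak F}(e^{k_Y}-1)$. Summing the connected families with union $Z$ defines $u_Z$ and gives (10). The last assertion holds term by term.

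Put $f_Y=2k_YA^{|Y|}$, and note that $e^{k_Y}-1\le2k_Y$. Let $s_n$ be the maximum over $x$ of the sum of $\prod_{Y\in\mathfrak F}f_Y$ over connected families that cover $x$ and have at most $n$ members. Removing a member $Y\ni x$ leaves components attached to distinct sites of $Y$. Therefore
$$
s_{n+1}\le\max_x\sum_{Y\ni x}f_Y(1+s_n)^{|Y|}.
$$
Since $s_0=0$, the hypothesis gives $s_n\le1$ for all $n$, and so $[u]_A\le1$. ∎

## Appendix B. Proofs and technical results

### Proof of Lemma 1

Choose a single-site basis consisting of eigenvectors of $\mathcal G$ on the center manifold and a Jordan basis on the decaying subspace. Scale the latter so that the off-diagonal Jordan entries are $\Delta/2$. Identify the center manifold with $\check{\mathscr C}_x$ through $\mathcal J_x$.

Let $|\cdot|$ be the operator norm induced by the $\ell^1$ norm in tensor products of these bases. It is multiplicative under tensor products, and it is within a factor $C^{|X|}$ of the diamond norm on $X$. With respect to $\mathcal J_0\mathcal R_0$ and its complement,
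$$
\mathcal L_X(z)=\begin{pmatrix}L_s+V_{11}&V_{12}\\V_{21}&L_f+V_{22}\end{pmatrix},\qquad
|e^{\pm tL_s}|=1,\quad |e^{tL_f}|\le e^{-\Delta t/2}\quad(t\ge0).
$$
The last bound holds because every tensor block of $L_f$ contains a decaying factor. We also have $|V_{ij}|\le C\sum_e|z_e|$, with $C$ independent of $X$. Choose $r_1$ so that $|V_{ij}|<\Delta/16$.

Seek $\hat{\mathcal J}=\binom{\mathcal I}{U}$ and $\hat{\mathcal S}=(\mathcal I,Z)$. Invariance of the range of $\hat{\mathcal J}$ and of the kernel of $\hat{\mathcal S}$ are equivalent, respectively, to
$$
U=\int_0^\infty e^{tL_f}\,(V_{21}+V_{22}U-UV_{11}-UV_{12}U)\,e^{-tL_s}\,dt,
$$
$$
Z=\int_0^\infty e^{-tL_s}\,(V_{12}+ZV_{22}-V_{11}Z-ZV_{21}Z)\,e^{tL_f}\,dt .
$$
Each right side maps the ball of radius $1/2$ into itself, with Lipschitz constant at most $3/8$. Iteration from zero gives unique solutions in these balls, holomorphic in $z$.

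Put $\hat{\mathcal L}=L_s+V_{11}+V_{12}U$. The map $\hat{\mathcal S}\hat{\mathcal J}=\mathcal I+ZU$ is invertible, so the two invariant subspaces are complementary. This proves (1).

The map $\mathcal I-\hat{\mathcal J}\hat{\mathcal R}$ is a projector onto $\{(-Zy,y)\}$, uniformly bounded in $|\cdot|$. On this subspace, $y$ evolves under $L_f+V_{22}-V_{21}Z$, whose semigroup is bounded by $e^{-\Delta t/4}$. Converting norms proves (2).

The trace is a row vector $(w,0)$ with $wL_s=wV_{11}=wV_{12}=0$. The iteration preserves the condition $wZ=0$, and for real $z$ its iterates preserve Hermiticity. This proves (3).

If $z$ splits $X$, the tensor products in (4) solve the same invariance equations with the same normalizations. Uniqueness gives equality near $z=0$, and analytic continuation gives it throughout the domain. ∎

### Proof of Theorem 1 and Corollary 1

*Step 1: Cluster coefficients.* There is a constant $\kappa$ such that at most $\kappa^k$ clusters of order $k$ cover a given site. Indeed, the overlap graph of $\mathbb E$ has bounded degree, so it has exponentially many rooted connected subsets of size at most $k$. Each admits at most $2^k$ assignments of multiplicities.

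A cluster of order $k$ involves at most $k$ variables and $qk$ sites. Cauchy's estimate, with radius $r_1/k$ in these variables, gives
$$
\|\hat{\mathcal L}^\nu\|,\ \|\hat{\mathcal J}^\nu\|,\ \|\hat{\mathcal S}^\nu\|\le(C_0k)^k .
$$
Put $C_A=\kappa A^qC_0$. For $p\ge0$ and $0<s\le1/(2C_Am)$, it follows that
$$
\sum_{\substack{\nu:\ x\in\operatorname{supp}\nu\\ p<|\nu|\le m}}A^{|\operatorname{supp}\nu|}s^{|\nu|}\|\hat{\mathcal L}^\nu\|
\le s^{p+1}\sum_{k>p}(C_Ak)^{p+1}2^{-(k-p-1)}=C_{A,p}\,s^{p+1}. \tag{13}
$$
The same estimate holds for $\hat{\mathcal J}^\nu$ and $\hat{\mathcal S}^\nu$. Taking $A=2$, $p=0$ and $s=\varepsilon$ proves the bound on the $\mathcal K_Y$.

*Step 2: Families with uniform bounds.* Replace $\varepsilon^{|\nu|}$ by $z^\nu$ in (2) and (3). For a small constant $c_1>0$, call a family $\Phi_X(z)$ *tame* if:

- it is holomorphic near the polydisc $|z_e|\le c_1/m$ and preserves the trace;
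- it factors as a tensor product whenever $z$ splits $X$;
- it satisfies $\|\Phi_X(z)\|\le b^{|X|}$ on the polydisc, for a constant $b\ge1$ independent of $m$ and $\Lambda$.

A composition of a fixed number of tame families is tame.

By the factorization property, every Taylor coefficient of a tame family is a tensor product of cluster coefficients $\Phi^\nu$ and single-site maps $\phi_x=\Phi_{\{x\}}(0)$. The family thus has a polymer form with
$$
u_Y=\sum_{\operatorname{supp}\nu=Y}z^\nu\Phi^\nu,
$$
and these maps annihilate the trace. By Cauchy's estimate, if $|z_e|\le\theta c_1/m$, then
$$
\text{clusters of order }k\text{ contribute at most }(\kappa A^qb^q\theta)^k\text{ to }[u]_A . \tag{14}
$$

Choose $c_1$ so that (13), with $A=1$, $p=0$ and $s=c_1/m$, is at most $1/m$. On the polydisc,
$$
\|\tilde{\mathcal J}_X(z)\|,\ \|\tilde{\mathcal S}_X(z)\|\le e^{|X|/m},\qquad
\|\tilde{\mathcal L}_X(z)-\check{\mathcal L}_0\|\le|X|/m . \tag{15}
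$$
Also $\|\mathcal L_X(z)-\mathcal L_X(0)\|\le C|X|/m$. Both unperturbed semigroups are contractions, so the Dyson series shows that $e^{s\mathcal L_X(z)}$ and $e^{s\tilde{\mathcal L}_X(z)}$ are tame for $0\le s\le2m$. The families $\mathcal R_0,\mathcal J_0,\tilde{\mathcal J},\tilde{\mathcal S}$ and $\mathcal W$ are tame as well.

Since $\mathcal W_{\{x\}}(0)=\mathcal I$, estimate (14) and Lemma 2(2) apply to $\mathcal W$ on a smaller polydisc. After decreasing $c_1$, the families $\mathcal W^{-1}$ and $\tilde{\mathcal R}$ are therefore tame. The identity $\tilde{\mathcal R}\tilde{\mathcal J}=\mathcal I$ follows from (4). The other identities in item 1 follow from $\mathcal R_0\hat{\mathcal J}^\nu=0$ and $\hat{\mathcal S}^\nu\mathcal J_0=0$.

*Step 3: Comparison over one short interval.* For $m\le s\le2m$, consider the tame families
$$
\mathcal A_s=\tilde{\mathcal J}e^{s\tilde{\mathcal L}}\tilde{\mathcal R},\qquad
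\mathcal B=\tilde{\mathcal J}\mathcal R_0e^{m\mathcal L},\qquad
\mathcal C=e^{m\mathcal L}\mathcal J_0\tilde{\mathcal S}.
$$
We claim that, at $z_e=\varepsilon$,
$$
\|\mathcal A_s-e^{s\mathcal L}\|,\quad\|\mathcal B-e^{m\mathcal L}\|,\quad\|\mathcal C-e^{m\mathcal L}\|\ \le\ e^{N\eta}-1 . \tag{16}
$$

Replacing tildes by hats does not change Taylor coefficients of order at most $m$. Put $\mathcal F_s=e^{s\mathcal L_X(z)}(\mathcal I-\hat{\mathcal J}\hat{\mathcal R})$. By Lemma 1(1), the three differences between the exact propagator and the hatted expressions are
$$
\mathcal F_s,\qquad(\mathcal I-\hat{\mathcal J}\mathcal R_0)\mathcal F_m,\qquad\mathcal F_m(\mathcal I-\mathcal J_0\hat{\mathcal S}).
$$
Here we used $(\mathcal I-\hat{\mathcal J}\mathcal R_0)\hat{\mathcal J}=0$ and $\hat{\mathcal R}(\mathcal I-\mathcal J_0\hat{\mathcal S})=0$. By Lemma 1(2), each difference is bounded by $C^{|X|}e^{-\Delta m/4}$ when $\sum_e|z_e|\le r_1$.

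Consequently, the single-site maps differ by at most $Ce^{-\Delta m/4}$. The cluster coefficients of order $k\le m$ differ by at most $(C_1k)^ke^{-\Delta m/4}$. For $k>m$, apply (14) to each family separately. The total difference per site is at most
$$
e^{-\Delta m/4}\Big(C+\sum_{k=1}^m(\kappa C_1k\varepsilon)^k\Big)+2\sum_{k>m}\Big(\frac{\kappa b^qm\varepsilon}{c_1}\Big)^k .
$$
For $m\varepsilon\le c_*$ with $c_*$ small, this is at most $\eta=Ce^{-cm}$. We choose the constants so that also $\eta\ge2^{-m}$ and $c_*\le c_1/2$.

At the physical couplings, $e^{s\mathcal L_X}$ is CPTP for *every* subset $X$. Lemma 2(1) now gives (16).

*Step 4: Iteration.* If $n$ maps each lie within $e^{N\eta}-1$ of a contraction, their product lies within $e^{nN\eta}-1$ of the product of those contractions.

Write $t=ns$ with $n=\lfloor t/m\rfloor$ and $s\in[m,2m]$. Since $\tilde{\mathcal R}\tilde{\mathcal J}=\mathcal I$ holds exactly,
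$$
\tilde{\mathcal J}e^{t\tilde{\mathcal L}}\tilde{\mathcal R}=\mathcal A_s^n,\qquad
e^{t\tilde{\mathcal L}}\mathcal R_0e^{m\mathcal L}=\mathcal R_0\mathcal A_s^n\mathcal B .
$$
These identities and (16) prove (5) and (6).

*Step 5: Local observables.* By (14), we may take $c_*$ so small that $e^{s\mathcal L}$ for $s\le2m$, as well as $e^{m\mathcal L}\mathcal J_0$ and $\mathcal R_0e^{m\mathcal L}$, are local channels. Under the assumptions of Corollary 1, Lemma 2(4) replaces $e^{t\mathcal L}$ by $e^{t\mathcal L_X}$ with local error at most $4|X|t\eta$. Applying (5) on $X$ adds at most $2|X|t\eta$. ∎

### Proof of Theorem 3

Constants may now also depend on $p$ and $\gamma$. Write
$$
\mathcal K_Y=\varepsilon^p\mathcal N_Y+\mathcal E_Y .
$$
The corrections $\mathcal E_Y$ preserve Hermiticity, annihilate the trace, and are bounded by (13). Each nonzero $\mathcal N_Y$ has $|Y|\le pq$, and only boundedly many of them act on a given site. These properties and the noise condition pass to every subset $X$.

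*Step 1: Time step.* For small $m\varepsilon$, we have $\sum_{Y\ni x}12^{|Y|}\|\mathcal K_Y\|\le C\varepsilon^p$. Fix $\alpha$ so small that Lemma 3 gives
$$
[u]_6\le1\quad\text{for }e^{t\tilde{\mathcal L}},\qquad 0\le t\le2t_0 . \tag{17}
$$
We will take $c'\le\alpha$, so that $m\le t_0$.

*Step 2: Noisy gates.* Put
$$
g_x=\check{\mathcal G}_x+\tfrac12\gamma\varepsilon^p(\Pi_x-\mathcal I).
$$
Subtract $\frac12\gamma(\Pi_x-\mathcal I)$ from each single-site $\mathcal N_{\{x\}}$, and leave the other nonzero $\mathcal N_Y$ unchanged. Each resulting term has the form
$$
\mathcal N'_Y=\mathcal Q_Y+\tfrac12\gamma(\Pi_Y-\mathcal I),
$$
where $\mathcal Q_Y$ is a Lindbladian of bounded norm. For a large constant $\lambda$, inequality (12) gives
$$
\Psi_Y:=\mathcal I+\frac{\mathcal N'_Y}{\lambda}
=\Big(1-\frac{\gamma}{2\lambda}\Big)e^{\mathcal Q_Y/\lambda}+\frac{\gamma}{2\lambda}\Pi_Y+O(\lambda^{-2})
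\succeq\frac{\gamma}{4\lambda}\Pi_Y .
$$

Let $\mathcal M_\sigma$ apply $(1-\sigma)\mathcal I+\sigma\Pi_x$ to each site under consideration. By (12) again, for a small constant $\sigma\in(0,1)$ we can write
$$
\Psi_Y=\mathcal M_\sigma\Psi'_Y\mathcal M_\sigma,\qquad\Psi'_Y\text{ CP}, \tag{18}
$$
because $\Psi'_Y=\Psi_Y+O(\sigma)$. Decrease $\sigma$ so that $e^{-\gamma\alpha/2}\le1-\sigma$. On one site, $\|\mathcal M_{\sigma/2}^{-1}\|\le3$.

We have obtained
$$
\tilde{\mathcal L}=\mathcal H+\lambda\varepsilon^p\sum_Y(\Psi_Y-\mathcal I),\qquad
\mathcal H=\sum_xg_x+\sum_Y\mathcal E_Y .
$$
Expanding in the gates $\Psi_Y$ expresses $e^{t\tilde{\mathcal L}}$ as an average of circuits
$$
\mathcal T_\omega=e^{(t-s_n)\mathcal H}\Psi_{Y_n}\cdots e^{(s_2-s_1)\mathcal H}\Psi_{Y_1}e^{s_1\mathcal H}. \tag{19}
$$
The history $\omega=\{(Y_i,s_i)\}$ consists of independent Poisson processes of rate $\lambda\varepsilon^p$, one for each gate. We show that $\mathcal M_{\sigma/2}^{-1}\mathcal T_\omega$ is CP for *every* history when $t_0\le t\le2t_0$.

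*Step 3: Passing to wires.* Fix $\omega$. The gates touching a site $x$ cut its time line $[0,t]$ into intervals. Call each pair of a site and one of its intervals a *wire*, and give each wire its own copy of $\check{\mathscr C}_x$.

Define a map $\Theta$ on the tensor product of all wire algebras by the following operations, in order:

1. Apply $\mathcal M_\sigma$ to each wire that begins at a gate.
2. Evolve over $[0,t]$, letting $\mathcal H$ act at time $s$ on the $N$ wires whose intervals contain $s$.
3. Apply $\mathcal M_\sigma$ to each wire that ends at a gate, and $\mathcal M_{\sigma/2}^{-1}$ to each wire that ends at time $t$.

For a product map $\bigotimes_w\theta_w$, let $\mathrm{Circ}(\bigotimes_w\theta_w)$ be the circuit with gates $\Psi'_{Y_i}$ and with $\theta_w$ inserted on wire $w$. Extend $\mathrm{Circ}$ linearly. Expanding each exponential in (19) as a sum of product maps, and using (18), gives
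$$
\mathrm{Circ}(\Theta)=\mathcal M_{\sigma/2}^{-1}\mathcal T_\omega .
$$

If $\Theta$ is CP, then so is $\mathrm{Circ}(\Theta)$. This is the positivity of the link product [19], and it can be checked directly. Extend the maps to full matrix algebras as in Appendix A. Expand each Kraus operator of $\Theta$ as $M_a=\sum_b\bigotimes_wM_{ab,w}$. For each choice $j$ of Kraus operators for the gates, let $K_{abj}$ be the operator circuit with $M_{ab,w}$ on wire $w$. Then
$$
\mathrm{Circ}(\Theta)(\rho)=\sum_{a,j}\Big(\sum_bK_{abj}\Big)\rho\Big(\sum_bK_{abj}\Big)^\dagger .
$$

*Step 4: Positivity on the wires.* Without the corrections $\mathcal E_Y$, the map $\Theta$ is a product of maps
$$
\phi_w=(1-\sigma_w)\,\mathcal U_w+\sigma_w\Pi_w,
$$
where $\mathcal U_w$ is a unitary channel. A wire either touches a gate or has length $t\ge t_0$. In both cases,
$$
0\le1-\sigma_w\le\frac{1-\sigma}{1-\sigma/2}\le1-\frac\sigma2 .
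$$
Thus $\phi_w\succeq\frac\sigma2\Pi_w$ for every wire.

At each time, a correction $\mathcal E_Y$ acts on exactly $|Y|$ wires. Put $A=12d^2/\sigma$. For a wire $w$ at site $x$, estimate (13) bounds the integrated strengths in Lemma 3 by
$$
\sum_{Z\ni w}(2A)^{|Z|}k_Z\le2t_0\sum_{Y\ni x}(2A)^{|Y|}\|\mathcal E_Y\|\le2\alpha\,C_{2A,p}\,\varepsilon\le\tfrac12,
$$
provided $c'$ is small. This bound does not depend on the volume, the number of gates, or their times.

Lemma 3 gives $[u]_A\le1$ for the middle operation in $\Theta$. The other two operations increase $\|u_Z\|$ by at most $3^{|Z|}$. Hence $\Theta$ has a polymer form with $[u]_{4d^2/\sigma}\le1$, and it is CP by Lemma 2(3).

Averaging over $\omega$ shows that
$$
\mathcal M_{\sigma/2}^{-1}e^{t\tilde{\mathcal L}}\ \text{ is CPTP},\qquad t_0\le t\le2t_0 . \tag{20}
$$
In particular, $e^{t\tilde{\mathcal L}}$ is CPTP on this interval. The semigroup law extends this to all $t\ge t_0$, proving item 1.

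By (14), for small $c'$ the polymer form of $\mathcal W$ has $[u]_{4d^2/\sigma}\le1$. Lemma 2(3) then shows that $\mathcal W\mathcal M_{\sigma/2}$ is CPTP. Therefore
$$
\mathcal We^{t_0\tilde{\mathcal L}}=\big(\mathcal W\mathcal M_{\sigma/2}\big)\big(\mathcal M_{\sigma/2}^{-1}e^{t_0\tilde{\mathcal L}}\big) \tag{21}
$$
is CPTP, which proves item 2.

*Step 5: Error bounds.* From (4), and $\tilde{\mathcal R}\mathcal J_0=\mathcal W^{-1}$, we have the exact identities
$$
\bar{\mathcal J}e^{t\tilde{\mathcal L}}\bar{\mathcal R}=\mathcal C\,\big(\tilde{\mathcal J}e^{(t+t_0)\tilde{\mathcal L}}\tilde{\mathcal R}\big)\,\mathcal B,
$$
$$
\bar{\mathcal J}e^{t\tilde{\mathcal L}}=\mathcal C\,\big(\tilde{\mathcal J}e^{t\tilde{\mathcal L}}\tilde{\mathcal R}\big)\,\mathcal J_0\mathcal We^{t_0\tilde{\mathcal L}} .
$$
Apply them in the volume $X=B_t$. By (16) and (21), the differences in (8) and (9), formed in this volume, have diamond norm at most $e^{4|X|t\eta}-1$.

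It remains to compare $X$ with $\Lambda$. Steps 2–4 apply in every subset. By (17), (20) and the bound on $\mathcal W$, both factors in (21) are local channels. So is $e^{s\tilde{\mathcal L}}$ for $t_0\le s\le2t_0$. Since $t\ge t_0\ge m$, each of the four maps in (8) and (9) is a composition of at most $5t/m$ local channels.

If $|X|t\eta\le1$, Lemma 2(4) bounds the local effect of replacing $\Lambda$ by $X$ by $C|X|t\eta$. Together with the preceding estimate, this proves (8) and (9). If $|X|t\eta>1$, the bounds are immediate for $C'\ge2$, because all four maps are CPTP. ∎

### Proof of Corollary 2

For $t\le2t_*$, use (8). For $t>2t_*$, Theorem 3 shows that $\xi=e^{(t-t_*)\tilde{\mathcal L}}\bar{\mathcal R}(\rho)$ is a state. By (9), the prediction $\bar{\mathcal J}e^{t_*\tilde{\mathcal L}}(\xi)$ is within $C'|B_{t_*}|t_*\eta$ of $e^{t_*\mathcal L}\bar{\mathcal J}(\xi)$ on $B$. The latter and the true state are both images of states under $e^{t_*\mathcal L}$. Their marginals on $B$ therefore differ by at most $\zeta$. ∎

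## Appendix C. Additional material for the case study

We use the following result of Bouch [20, Theorem 6.1]. There are a constant $C_B$ and arbitrarily large $n$ for which some rooted tree in $\mathbb Z^2$, with $n$ nearest-neighbor edges, can be grown from its root, one edge at a time, in at least $n!/C_B^n$ different orders.

### Proof of Theorem 2

*The model.* Let $\Lambda$ be the vertex set of such a tree, with root $o$, and let $k_x\le4$ be the number of children of $x$. Each site carries two qubits, with lowering operators $a_x$ and $b_x$. Put $s_x=a_x^\dagger a_x$, and define
$$
\mathcal G_x=\mathcal D_{s_x}+\mathcal D_{b_x},\qquad
\mathcal V_{\{x\}}=\Big(1-\frac{k_x}8\Big)\mathcal D_{a_x},\qquad
\mathcal V_{\{x,y\}}=\frac18\mathcal D_{a_x(1-s_y)},
$$
where $y$ is a child of $x$. Add $\mathcal D_{s_ob_o^\dagger}+\mathcal D_{(1-s_o)b_o}$ to $\mathcal V_{\{o\}}$. All perturbation terms have norm at most $6$.

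The center algebra describes the classical bits $s_x$, and $\mathcal R_0$ returns their distribution. We have
$$
\mathcal R_0\mathcal L=\varepsilon\,G\,\mathcal R_0,\qquad
\mathcal L^\dagger(f)=-(1+\varepsilon)f+\varepsilon s_o,\qquad f=b_o^\dagger b_o . \tag{22}
$$
Here $G$ is the classical generator that changes $s_x$ from $1$ to $0$ at rate $1-\frac18\sum_ys_y$, with the sum over the children of $x$.

*A collective mode.* For $S\subseteq\Lambda$, put $s_S=\prod_{x\in S}s_x$. Let $e(S)$ count the tree edges inside $S$, and let $\partial S$ be the set of vertices outside $S$ whose parent lies in $S$. Then
$$
G^\dagger s_S=-\lambda_Ss_S+\frac18\sum_{y\in\partial S}s_{S\cup y},\qquad\lambda_S=|S|-\frac{e(S)}8 .
$$
Set $\lambda=\lambda_\Lambda=1+7n/8$. If $j=|\Lambda\setminus S|$, at most $4j$ edges are not inside $S$. Hence $j/2\le\lambda-\lambda_S\le j$.

Define a signed measure $\xi$ by $\xi(s_\Lambda)=1$ and the downward recursion
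$$
\xi(s_S)=-\frac1{8(\lambda-\lambda_S)}\sum_{y\in\partial S}\xi(s_{S\cup y}).
$$
Then $G\xi=-\lambda\xi$. Induction gives $0\le(-1)^j\xi(s_S)\le1$, so inclusion–exclusion yields $\|\xi\|_1\le3^{n+1}$.

There are no cancellations in the recursion. Each order of growing the tree contributes at least $8^{-n}/n!$ to $|\xi(s_o)|$. Consequently,
$$
|\xi(s_o)|\ge(8C_B)^{-n}.
$$

*The lower bound.* Choose $\varepsilon=8/(7n)$, so that $\varepsilon\lambda=1+\varepsilon$. For $n\ge2$ we have $N=n+1\le2/\varepsilon$.

Let $\Xi=\mathcal L\mathcal J-\mathcal J\mathcal K$. By (22), $\mathcal K=\varepsilon G-\mathcal R_0\Xi$, and therefore
$$
(\mathcal I-\mathcal J\mathcal R_0)\,\Xi(\xi)=(\mathcal L+1+\varepsilon)\,\mathcal J(\xi).
$$
Pair both sides with $f$. By (22) and $\mathcal R_0\mathcal J=\mathcal I$, the right side gives $\varepsilon\,\xi(s_o)$. Since $\|\mathcal J\|\ge1$,
$$
\varepsilon(8C_B)^{-n}\le2\cdot3^{n+1}\,\|\mathcal J\|\,\|\Xi\| .
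$$
This proves (7).

*The upper bound.* Consider any model (1), and set all $z_e=z$. The function
$$
\mathcal L(z)\tilde{\mathcal J}(z)-\tilde{\mathcal J}(z)\tilde{\mathcal L}(z)
$$
has vanishing Taylor coefficients through order $m$, by Lemma 1. By (15), it is bounded by $CNe^{N/m}$ for $|z|\le c_1/m$. Since $\varepsilon\le c_1/(2m)$, the Schwarz lemma bounds its value at $z=\varepsilon$ by $CNe^{N/m}2^{-m}$.

For $m=\lfloor c_*/\varepsilon\rfloor$ and $N\le2/\varepsilon$, the ratio $N/m$ is bounded. This gives the claimed defect for small $\varepsilon$, and (15) gives $\|\tilde{\mathcal J}\|\le C$. ∎
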